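\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact Tracking with an Off-Axis Point Below the\\ Center of Gravity of a Multirotor UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies exact position control of a point of interest (\textit{POI}) fixed to a rigid multirotor Unmanned Aerial Vehicle (UAV) with nonnegative thrust.
Existing zero dynamics results, obtained around hover, require the \textit{POI} to be above the center of gravity.
We prove that this requirement disappears if the heading is left free and the \textit{POI} is off the thrust axis.
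Every such point below the center of gravity admits locally exponentially stable zero dynamics, with an arbitrarily slow spin and with inputs arbitrarily close to their hover values.
We then determine which accelerations this point can follow without preview.
If angular rate and torque may be as large as needed, a compact set of accelerations excluding free fall can be followed if and only if the corresponding apparent gravity vectors fit in an open cone, whose half-angle is the angular offset of the \textit{POI} from the thrust axis.
Finally, for every \textit{POI} not level with the center of gravity, we find the order of the largest acceleration that can be followed in all directions under an angular rate bound.
It is zero on the thrust axis, above as well as below.
Off the axis, it is quadratic in the bound at low rates, and it saturates only when the \textit{POI} is below.
\end{abstract}

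\section{INTRODUCTION}
When a multirotor UAV carries a sensor or a tool, the task is specified for a point of interest (\textit{POI}) on that equipment, which generally differs from the center of gravity (\textit{CoG}).
Equipment is often mounted under the airframe, where it is clear of the rotors and faces the ground.
It is therefore important to know whether a point below the \textit{CoG} can follow a reference exactly, and how demanding this reference may be.

The usual way to decide this is to study the zero dynamics, i.e., the motion that remains when the output is held constant \cite{isidori}.
When they are unstable, the classical remedies are to accept a tracking error \cite{hauser}, to control another point \cite{martin}, or to use the future of the reference \cite{devasia}.
See \cite{franchi} for a recent account of these options for aerial vehicles.

Nguyen et al.\ showed that the internal dynamics around hover are unstable when the \textit{POI} is below the \textit{CoG} \cite{nguyen}.
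They also proposed a stabilizing action that prevents finite-time escape of these dynamics.
Doodeman et al.\ proved Lyapunov stability at fixed yaw for a \textit{POI} above the \textit{CoG} on the thrust axis, and treated horizontal offsets in a planar model \cite{doodeman}.
Both works lead to the design rule that the \textit{POI} should be placed above the \textit{CoG}.
This rule, however, is derived at a motionless equilibrium.
It leaves open whether some other motion can hold a point below the \textit{CoG}, and it does not say which references a given placement can follow.

This paper addresses both questions, assuming that the heading is free and that the \textit{POI} is not level with the \textit{CoG}.
Let $\ell$ and $\rho$ be the distances from the \textit{POI} to the \textit{CoG} and to the thrust axis.
First, for $\rho>0$, we replace the yaw by an explicit output whose zero dynamics are locally exponentially stable, also below the \textit{CoG} (Theorem~\ref{th:spin}).
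The UAV then turns around the \textit{POI}, as slowly as desired.
Second, we give a necessary and sufficient condition for a compact set of accelerations, excluding free fall, to be followed without preview by an off-axis point below the \textit{CoG} (Theorem~\ref{th:cone}).
Here, the thrust is nonnegative, and no bound on rate or torque is fixed in advance.
In particular, all accelerations of magnitude at most $A$ can be followed if and only if
\[
A<g\rho/\ell .
\]
Third, we obtain upper and lower bounds of matching order on the attainable $A$ under an angular rate bound (Theorem~\ref{th:agility}).
By this worst-case measure, every off-axis point below the \textit{CoG} outperforms every on-axis point above it.

Several of our tools have a history.
Spinning equilibria were used in \cite{mueller} to fly with fewer than four propellers, and gaining controllability by linearizing along a motion is the idea of the return method \cite{coron}.
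Our necessary condition adapts the capture point of legged locomotion \cite{pratt,caron}, and the matching controller is a sampled form of unit vector sliding mode control \cite{utkin}.

The rest of the paper has the following structure.
Section~\ref{sec:prelim} fixes the model and the notion of tracking.
Section~\ref{sec:spin} derives and stabilizes the internal dynamics.
Section~\ref{sec:cone} proves the acceleration limit, and Section~\ref{sec:rate} adds rate limits.
Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
Our notation is close to that of \cite{doodeman}.
Let $m_{\text{tot}}$, $H_{CoG}$ and $\bm p_{CoG}$ be the mass, inertia and \textit{CoG} position of the UAV together with its payload.
Let $R\in SO(3)$ be the attitude, $\bm b_i=R\bm e_i$ the body axes, and $\bm\omega$ the body angular velocity.
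With $S(\cdot)$ the cross product matrix, the model is
\begin{equation}\label{eq:model}
\begin{gathered}
m_{\text{tot}}\ddot{\bm p}_{CoG}=T\bm b_3-m_{\text{tot}}g\bm e_3,\qquad \dot R=RS(\bm\omega),\\
H_{CoG}\dot{\bm\omega}+\bm\omega\times H_{CoG}\bm\omega=\bm\tau .
\end{gathered}
\end{equation}
The thrust $T$ and the torque $\bm\tau$ about the \textit{CoG} are measurable and locally bounded.
Equivalently, we may regard $f=T/m_{\text{tot}}$ and $\dot{\bm\omega}$ as the inputs.

The position of the \textit{POI} is $\bm p=\bm p_{CoG}+R\hat{\bm r}$, with $\hat{\bm r}$ constant.
The \emph{thrust axis} is the line through the \textit{CoG} along $\bm b_3$.
After turning the body frame about this axis,
\[
\hat{\bm r}=\begin{bmatrix}\rho&0&\alpha\end{bmatrix}^\top
=\ell\begin{bmatrix}\sin\beta&0&-\cos\beta\end{bmatrix}^\top,
\]
with $\beta\in[0,\pi]$.
As in \cite{doodeman}, we assume throughout that $\alpha\neq0$, since the relative degree changes at $\alpha=0$.
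We write
\[
s=\sin\beta,\qquad c=\cos\beta,\qquad k=s/c .
\]
Thus, the \textit{POI} is below the \textit{CoG} if $c>0$ and off the axis if $s>0$.
In Sections~\ref{sec:spin}--\ref{sec:rate}, the units of length and time are $\ell$ and $\sqrt{\ell/g}$, so that $\ell=g=1$.
The letters $\kappa$ and $M$ denote small and large positive constants, which may change from line to line.
Unless stated otherwise, they depend only on $\beta$, as do the constants in $O(\cdot)$.

\begin{definition}\label{def:track}
A nonempty compact set $\mathcal A\subset\mathbb R^3$ is \emph{trackable at rate} $\Omega<\infty$ if there are an initial state and a rule that assigns to every measurable $\bm a:[0,\infty)\to\mathcal A$ a solution of \eqref{eq:model} on $[0,\infty)$ from that state, called a \emph{run}, such that
\begin{itemize}
\item[(a)] $\ddot{\bm p}=\bm a$, $T\geq0$ and $|\bm\omega|\leq\Omega$ almost everywhere;
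\item[(b)] if two signals agree on $[0,t]$, so do the states of their runs.
\end{itemize}
The \emph{agility} $A^*(\Omega)$ is the supremum of all $A\geq0$ for which the ball $\{|\bm a|\leq A\}$ is trackable at rate $\Omega$.
\end{definition}

Condition (b) excludes preview and nothing else, so dynamic, time-varying and hybrid controllers are all covered.
The definition imposes no torque bound, but each controller that we construct uses bounded inputs.

\section{EXPONENTIAL STABILITY FOR A SLOWLY SPINNING MULTIROTOR UAV}\label{sec:spin}
In this section, we derive the motion that remains when the acceleration of the \textit{POI} is prescribed, and we stabilize it with the one input that is left.

\subsection{Modeling}
Define the unit vectors
\[
\bm q=c\bm b_3-s\bm b_1,\qquad \bm n=c\bm b_1+s\bm b_3 .
\]
Then $\bm p_{CoG}=\bm p+\bm q$, the frame $(\bm n,\bm b_2,\bm q)$ is orthonormal and right-handed, and $\bm b_3=c\bm q+s\bm n$, $\bm b_1=c\bm n-s\bm q$.
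Writing $R\bm\omega=-v_2\bm n+v_1\bm b_2+\sigma\bm q$, we have
\begin{equation}\label{eq:frame}
\begin{gathered}
\dot{\bm q}=v_1\bm n+v_2\bm b_2,\qquad \dot{\bm n}=\sigma\bm b_2-v_1\bm q,\\
\dot{\bm b}_2=-\sigma\bm n-v_2\bm q .
\end{gathered}
\end{equation}
Let $\bm a=\ddot{\bm p}$, and call $\bm G=\bm e_3+\bm a$ the \emph{apparent gravity}.
The first equation of \eqref{eq:model} reads
\begin{equation}\label{eq:newton}
\ddot{\bm q}+\bm G=f\bm b_3 .
\end{equation}
Its component along $\bm q$ determines the thrust,
\begin{equation}\label{eq:thrust}
cf=\bm G\cdot\bm q-|\dot{\bm q}|^2,
\end{equation}
and eliminating $f$ gives
\begin{equation}\label{eq:pendulum}
\ddot{\bm q}=-\bm G+(\bm G\cdot\bm q-|\dot{\bm q}|^2)(\bm q+k\bm n).
\end{equation}
This is a spherical pendulum with a side force along $\bm n$.
The controller cannot choose the size of this force, but it can turn it by rotating the UAV about $\bm q$.
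For $\rho=0$, the force vanishes and the controller has no influence on $\bm q$.

Let $\gamma_i=\bm e_3\cdot\bm b_i$.
From \eqref{eq:frame} and \eqref{eq:pendulum}, we obtain
\begin{equation}\label{eq:rates}
\begin{aligned}
\dot v_1&=\sigma v_2-k(v_1^2+v_2^2)-\bm G\cdot\bm b_1/c,\\
\dot v_2&=-\sigma v_1-\bm G\cdot\bm b_2,\qquad \dot\sigma=u,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:tilt}
\begin{aligned}
\dot\gamma_1&=(c\sigma-sv_2)\gamma_2-v_1\gamma_3,\\
\dot\gamma_2&=-(c\sigma-sv_2)\gamma_1-(cv_2+s\sigma)\gamma_3 .
\end{aligned}
\end{equation}
At each state, \eqref{eq:thrust} and \eqref{eq:rates} define an affine bijection between $(\bm a,u)$ and $(f,\dot{\bm\omega})$.
We therefore use $(\bm a,u)$ as the inputs.

\subsection{Zero Dynamics}
Linearizing \eqref{eq:rates}--\eqref{eq:tilt} at hover with $\bm a=0$ gives $\ddot\gamma_1=\gamma_1/c$.
Below the \textit{CoG}, this mode is unstable, and $u$ does not act on it.
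We therefore work near a rotation with a small rate $\varepsilon>0$.
On the region $\gamma_3>0$, define $\bm\xi=\begin{bmatrix}X&Y&V&W\end{bmatrix}^\top$, $\Sigma$ and $\bm d$ by
\begin{gather*}
\gamma_1=\varepsilon^2X,\quad\gamma_2=\varepsilon Y,\quad v_1=\varepsilon^2V,\quad v_2=\varepsilon W,\\
\sigma=\varepsilon\Sigma,\quad R^\top\bm a=\varepsilon^2\bm d .
\end{gather*}
The pair $(\bm\xi,\Sigma)$ determines $(R,\bm\omega)$ up to the heading.
With $\gamma_3=(1-\varepsilon^2Y^2-\varepsilon^4X^2)^{1/2}$, the exact dynamics are
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot X&=(c\Sigma-sW)Y-\gamma_3V,\\
\dot Y&=-(cW+s\Sigma)\gamma_3-\varepsilon^2(c\Sigma-sW)X,\\
\dot V&=\Sigma W-k(W^2+\varepsilon^2V^2)-(X+d_1)/c,\\
\dot W&=-Y-\varepsilon^2\Sigma V-\varepsilon d_2 .
\end{aligned}
\end{equation}
For $s>0$, we take $(\bm p,h)$ as the output, where
\begin{equation}\label{eq:output}
h=\sigma-\varepsilon\big(c+K(\bm\xi-\bm\xi_*)\big),
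\end{equation}
with $\bm\xi_*=\begin{bmatrix}-s&0&0&-s\end{bmatrix}^\top$, $K_0=c+c^{-1}+6$, and
\[
K=\frac1{2s}\begin{bmatrix}K_0&4c+12&-4c-4&-2K_0\end{bmatrix}.
\]
Since $\dot h=u-\varepsilon K\dot{\bm\xi}$, this output has vector relative degree $(2,2,2,1)$.
The control law
\begin{equation}\label{eq:law}
u=\varepsilon K\dot{\bm\xi}-h,
\end{equation}
in which $\dot{\bm\xi}$ stands for the right-hand side of \eqref{eq:scaled}, gives $\dot h=-h$.

\begin{theorem}\label{th:spin}
Let $\rho>0$ and $\alpha\neq0$, with either sign.
There are $\varepsilon_0,\kappa,M>0$, depending only on $\beta$, such that for every $0<\varepsilon\leq\varepsilon_0$:
\begin{itemize}
\item[(i)] the zero dynamics of $(\bm p,h)$, written in the variables $\bm\xi$, have a locally exponentially stable equilibrium $\bm\xi_\varepsilon=\bm\xi_*+O(\varepsilon^2)$, at which the UAV rotates about the vertical through the \textit{POI} at the constant rate $\varepsilon+O(\varepsilon^3)$;
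\item[(ii)] with $\bm\zeta=(\bm\xi-\bm\xi_\varepsilon,h/\varepsilon)$, if $|\bm\zeta(0)|\leq\kappa$ and $|\bm a(t)|\leq\kappa\varepsilon^2$ for all $t$, then the solution under \eqref{eq:law} exists for all $t\geq0$, and
\[
|\bm\zeta(t)|\leq Me^{-\kappa t}|\bm\zeta(0)|+\frac{M}{\varepsilon^2}\int_0^te^{-\kappa(t-t')}|\bm a(t')|\,dt';
\]
\item[(iii)] these solutions satisfy $|\bm\omega|\leq2\varepsilon$, $|\dot{\bm\omega}|\leq M\varepsilon$ and $|f-1|\leq M\varepsilon^2\leq\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:scaled} is smooth at $\varepsilon=0$.
For $\varepsilon=0$ and $\bm d=0$, it vanishes at $\bm\xi=\bm\xi_*$, $\Sigma=c$.
With tildes denoting deviations, the linearization at this point is
\begin{gather*}
\dot{\tilde X}=Y-V,\qquad \dot Y=-c\tilde W-s\tilde\Sigma,\qquad \dot{\tilde W}=-Y,\\
\dot V=-\tilde X/c+(2/c-c)\tilde W-s\tilde\Sigma .
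\end{gather*}
Successive differentiation gives
\begin{gather*}
\tilde X^{(2)}=(\tilde X-2\tilde W)/c,\qquad \tilde X^{(3)}=(3Y-V)/c,\\
\tilde X^{(4)}=\big(\tilde X^{(2)}-2c\tilde W-2s\tilde\Sigma\big)/c .
\end{gather*}
Hence, $\tilde X$ and its first three derivatives are linear coordinates for the state.
Substituting $\tilde\Sigma=K(\bm\xi-\bm\xi_*)$ turns the last equation into $(\frac{d}{dt}+1)^4\tilde X=0$.

Now consider the nonlinear closed loop in the variables $(\bm\xi,h/\varepsilon)$.
For $\bm d=0$, it depends smoothly on $\varepsilon^2$.
Its Jacobian $J$ at $(\bm\xi_*,0)$ for $\varepsilon=0$ is block triangular, and all its eigenvalues equal $-1$.
The implicit function theorem gives an equilibrium $(\bm\xi_\varepsilon,0)$ with $\bm\xi_\varepsilon=\bm\xi_*+O(\varepsilon^2)$.
For small $\varepsilon$ and $|\bm\zeta|\leq1$, Taylor's theorem gives
\[
|\dot{\bm\zeta}-J\bm\zeta|\leq M(\varepsilon^2+|\bm\zeta|)|\bm\zeta|+M|\bm d| .
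\]
Let $J^\top P+PJ=-I_5$ and $N=(\bm\zeta^\top P\bm\zeta)^{1/2}$.
As long as $\varepsilon$ and $|\bm\zeta|$ are below a threshold that depends only on $\beta$, we have $\dot N\leq-\kappa N+M|\bm d|$ almost everywhere.
If $|\bm\zeta(0)|$ and $\sup|\bm d|$ are small enough, $|\bm\zeta|$ therefore never reaches this threshold.
Integration proves (ii), and the case $h=0$, $\bm a=0$ gives the stability in (i).

At the equilibrium, $\bm\omega$ and $R^\top\bm e_3$ are constant, so the UAV rotates uniformly about the vertical.
Moreover, $|\bm\omega|^2=\varepsilon^2(\Sigma^2+W^2+\varepsilon^2V^2)$, and $\Sigma^2+W^2=1$ for $\bm\xi=\bm\xi_*$, $h=0$.
This gives the rate in (i) and, after decreasing $\kappa$ and $\varepsilon_0$, the bound $|\bm\omega|\leq2\varepsilon$.
Since $\dot{\bm\xi}$ and $\dot\Sigma$ are $O(1)$, we have $\dot{\bm\omega}=O(\varepsilon)$.
Finally, \eqref{eq:thrust} gives $cf=c\gamma_3-s\gamma_1+\bm a\cdot\bm q-|\dot{\bm q}|^2=c+O(\varepsilon^2)$.
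\end{proof}

\begin{remark}
For a reference $\bm p_d$, choose
\[
\bm a=\ddot{\bm p}_d-2(\dot{\bm p}-\dot{\bm p}_d)-(\bm p-\bm p_d).
\]
Theorem~\ref{th:spin} applies if $|\ddot{\bm p}_d|\leq\kappa\varepsilon^2/2$ and the initial errors are small, in a neighborhood that shrinks with $\varepsilon$.
The tracking error then decays exponentially, and it is identically zero if position and velocity match initially.
\end{remark}

\begin{remark}
By (iii), $(T,\bm\tau)$ tends uniformly to its hover value as $\varepsilon\to0$.
For small $\varepsilon$, the controller thus respects any rotor thrust limits for which the hover value is an interior point of the attainable set.
In the planar model, this interior condition is the one behind the bound on the payload offset in \cite{doodeman}.
\end{remark}

\section{ACCELERATION LIMIT BELOW THE CENTER OF GRAVITY}\label{sec:cone}
In this section, $0<\beta<\frac\pi2$.
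We first derive an inequality that every controller must respect, and then show that it leads to the exact limit.

\subsection{Consequence of Nonnegative Thrust}
If $f\geq0$, then \eqref{eq:thrust} gives
\begin{equation}\label{eq:apriori}
0\leq f\leq\bm G\cdot\bm q/c,\qquad|\dot{\bm q}|^2\leq|\bm G| .
\end{equation}
By \eqref{eq:newton}, $\ddot{\bm q}$ is then bounded whenever $\bm G$ is.

\begin{lemma}\label{lem:capture}
Suppose that a solution with $f\geq0$ has constant apparent gravity $\bm G\neq0$ on $(t_0,\infty)$.
Let $\bm w=\bm G/|\bm G|$ and $\lambda=\sqrt{|\bm G|/c}$.
Then, at time $t_0$,
\begin{equation}\label{eq:capture}
\dot{\bm q}\cdot\bm w+\lambda(\bm q\cdot\bm w-c)\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=c-\bm q\cdot\bm w$.
By \eqref{eq:newton} and \eqref{eq:apriori},
\[
\ddot D=|\bm G|-f\,\bm b_3\cdot\bm w\geq|\bm G|-f\geq\lambda^2D .
\]
Thus, $e^{-\lambda t}(\dot D+\lambda D)$ is nondecreasing.
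It tends to zero, because $D$ and $\dot D$ are bounded.
Hence, it is nonpositive at $t_0$.
\end{proof}

\begin{remark}
For $\bm a=0$, hover satisfies \eqref{eq:capture} with equality.
Arbitrarily close to hover, there are therefore states from which no input with $T\geq0$ can hold the \textit{POI} forever, in agreement with \cite{nguyen,doodeman}.
At the equilibrium of Theorem~\ref{th:spin}, $\bm q\cdot\bm e_3-c=s^2\varepsilon^2+O(\varepsilon^4)$.
The spin provides the margin that hover lacks.
\end{remark}

Suppose now that $\mathcal A$ is trackable and that $\mathcal G=\bm e_3+\mathcal A$ does not contain $0$.
At any time, the signal may switch to any constant value in $\mathcal A$, and by Definition~\ref{def:track}(b) the state at that time does not depend on this choice.
Therefore, \emph{every run satisfies \eqref{eq:capture} at all times and for all $\bm G\in\mathcal G$}.
In particular, $e^{\lambda t}(\bm q\cdot\bm w-c)$ is nondecreasing, so every limit point of $\bm q(t)$ as $t\to\infty$ belongs to
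\begin{equation}\label{eq:Q}
\mathcal Q=\{\bm q:\ |\bm q|=1,\ \bm q\cdot\bm G\geq c|\bm G|\ \text{ for all }\bm G\in\mathcal G\}.
\end{equation}

\subsection{Cone Criterion}
The following theorem is our main result.

\begin{theorem}\label{th:cone}
Let $\rho>0$ and $\alpha<0$.
Let $\mathcal A$ be nonempty and compact, with $0\notin\mathcal G=\bm e_3+\mathcal A$.
Then $\mathcal A$ is trackable at some finite rate if and only if there is a unit vector $\bm q_0$ such that
\begin{equation}\label{eq:cone}
\angle(\bm G,\bm q_0)<\beta\quad\text{for all }\bm G\in\mathcal G .
\end{equation}
In that case, let $\Pi=I_3-\bm q_0\bm q_0^\top$ and
\[
\mu=\min_{\bm G\in\mathcal G}\big(k\,\bm G\cdot\bm q_0-|\Pi\bm G|\big)>0 .
\]
Then $\mathcal A$ is trackable at rate $M/\mu$, with bounded inputs and with thrust bounded away from zero.
Here, $M$ depends only on $\beta$ and on an upper bound $\bar G$ for $|\bm G|$ on $\mathcal G$.
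\end{theorem}

\begin{proof}
\emph{Necessity.}
Suppose that $\mathcal A$ is trackable at rate $\Omega$, but that no unit vector satisfies \eqref{eq:cone}.
The set $\mathcal Q$ is nonempty, since $\bm q(t)$ has limit points.
If it contained two distinct points, their normalized midpoint would satisfy \eqref{eq:cone}.
Thus, $\mathcal Q$ is a single point, and $\bm q(t)$ converges to it along every run.
Since $\ddot{\bm q}$ is bounded, $\dot{\bm q}\to0$.

The set $\mathcal G$ contains two linearly independent vectors $\bm G_1$ and $\bm G_2$.
Otherwise, as $\mathcal Q\neq\emptyset$, it would lie on a ray and satisfy \eqref{eq:cone}.
Let the apparent gravity switch between $\bm G_1$ and $\bm G_2$ at each integer time $j$.
For $0<\theta<1$, integrate \eqref{eq:newton} over $[j-\theta,j]$ and over $[j,j+\theta]$, and take the cross product with $\bm b_3(j)$.
Since $|\dot{\bm b}_3|\leq\Omega$ and $0\leq f\leq\bar G/c$,
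\[
\limsup_{j\to\infty}|\bm G_i\times\bm b_3(j)|\leq\bar G\Omega\theta/c,\qquad i=1,2 .
\]
As $\theta$ is arbitrary, any limit point of the unit vectors $\bm b_3(j)$ is parallel to both $\bm G_1$ and $\bm G_2$, a contradiction.

\emph{Sufficiency.}
Let $\bm n_0(\psi)$ be the unit vector with polar angle $\psi$ in the plane orthogonal to $\bm q_0$.
For $\bm q\cdot\bm q_0>0$, let $\bm n$ be the image of $\bm n_0(\psi)$ under the smallest rotation that takes $\bm q_0$ to $\bm q$.
Then $(\bm q,\psi)$ determines $R$ smoothly.
We may prescribe any $\psi(t)$ with Lipschitz derivative: solving \eqref{eq:pendulum} on the unit sphere, and defining $f$ by \eqref{eq:thrust} and $\bm\tau$ by \eqref{eq:model}, gives a solution with $\ddot{\bm p}=\bm a$.

Start with $\bm q=\bm q_0$ and $\bm\omega=0$, and define
\[
\bm\chi=\Pi(\bm q+\dot{\bm q}).
\]
Suppose that $|\bm\chi|\leq\eta\leq\frac12$ on $[0,t]$.
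Since $\Pi\dot{\bm q}=-\Pi\bm q+\bm\chi$, we have $|\Pi\bm q|\leq\eta$ and $|\Pi\dot{\bm q}|\leq2\eta$ on this interval.
Hence, $\bm q-\bm q_0$, $\dot{\bm q}$ and $\bm n-\bm n_0$ are $O(\eta)$.
By \eqref{eq:thrust} and \eqref{eq:pendulum}, there is $L\geq k\bar G$, depending only on $\beta$ and $\bar G$, such that on $[0,t]$
\begin{equation}\label{eq:chi}
\begin{gathered}
\big|\dot{\bm\chi}-k(\bm G\cdot\bm q_0)\bm n_0+\Pi\bm G\big|\leq L\eta,\\
|\dot{\bm\chi}|\leq L,\qquad k\,|cf-\bm G\cdot\bm q_0|\leq L\eta .
\end{gathered}
\end{equation}
Note that $\mu\leq L$, and fix
\[
\eta=\frac{\mu}{2L},\qquad\nu=\frac{2L}{\eta},\qquad t_s=\frac{\mu}{8\nu L}\leq\frac1{8\nu}.
\]

The controller is as follows.
At time $t_j=jt_s$, let $\theta_j\in[0,\pi]$ be the angle between $\bm n_0$ and $-\bm\chi(t_j)$, with $\theta_j=0$ if $\bm\chi(t_j)=0$.
During $[t_j,t_{j+1}]$, turn $\bm n_0$ toward $-\bm\chi(t_j)$ by the angle $\min\{\theta_j,8\nu t_s\}$, using the cubic polynomial $\psi(t)$ with zero slope at both ends.
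This rule uses no preview, $|\dot\psi|\leq12\nu$, and $\ddot\psi$ is bounded.

We claim that $|\bm\chi|<\eta$ for all time.
Otherwise, let $t_b$ be the first time with $|\bm\chi|=\eta$, and let $t_a$ be the last earlier time with $|\bm\chi|=\eta/2$.
By \eqref{eq:chi}, $t_b-t_a\geq1/\nu$, and on $[t_a,t_b]$ the direction of $\bm\chi$ turns at a rate of at most $\nu$.
For consecutive sampling times in this interval,
\[
\theta_{j+1}\leq\max\{\theta_j-7\nu t_s,\ \nu t_s\}.
\]
Thus, $\theta_j\leq\nu t_s$ from some sampling time on, and this time is at most $t_a+2t_s+\pi/(7\nu)<t_b$.
From then until $t_b$, the angle between $\bm n_0$ and $-\bm\chi$ is at most $2\nu t_s$.
Using \eqref{eq:chi} and $\cos\theta\geq1-\theta$, we get
\begin{align*}
\frac{d}{dt}|\bm\chi|&\leq-k\,\bm G\cdot\bm q_0+|\Pi\bm G|+2\nu t_sL+L\eta\\
&\leq-\mu+\frac\mu4+\frac\mu2<0
\end{align*}
almost everywhere on an interval ending at $t_b$.
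This contradicts the definition of $t_b$ and proves the claim.

The solution therefore exists for all time, with bounded inputs.
By \eqref{eq:chi}, $sf=kcf\geq\mu-L\eta=\mu/2$.
Finally, $|\bm\omega|\leq12\nu+O(\eta)\leq M/\mu$.
\end{proof}

\section{AGILITY UNDER ANGULAR RATE LIMITS}\label{sec:rate}
We now fix the rate bound and compare all placements with $\alpha\neq0$.
We use that $|\dot{\bm q}|$ and $|\dot{\bm b}_i|$ are at most $|\bm\omega|$, and that \eqref{eq:newton} implies
\begin{equation}\label{eq:identity}
c\dot v_1=\frac{d}{dt}(\dot{\bm q}\cdot\bm b_1)=-\gamma_1-\bm a\cdot\bm b_1+\dot{\bm q}\cdot\dot{\bm b}_1 .
\end{equation}

\begin{theorem}\label{th:agility}
Let $\alpha\neq0$.
There are $\kappa,M>0$, depending only on $\beta$, such that:
\begin{itemize}
\item[(i)] if $\rho=0$, then $A^*(\Omega)=0$ for all $\Omega>0$;
\item[(ii)] if $\rho>0$ and $\alpha<0$, then
\begin{align*}
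\kappa\Omega^2&\leq A^*(\Omega)\leq2\Omega^2, &&0<\Omega\leq1,\\
\kappa/\Omega&\leq\sin\beta-A^*(\Omega)\leq M/\Omega, &&\Omega\geq1;
\end{align*}
\item[(iii)] if $\rho>0$ and $\alpha>0$, then
\[
\kappa\Omega^2\leq A^*(\Omega)\leq M\Omega^2\quad\text{for all }\Omega>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{On the axis.}
Suppose that a ball of radius $A>0$ is trackable.
Since $k=0$, the evolution of $(\bm q,\dot{\bm q})$ in \eqref{eq:pendulum} depends only on $\bm a$.
Let $\mathcal R$ be the closure of the set of all $(\bm q,\dot{\bm q})$ visited by runs.
It is compact.
By Definition~\ref{def:track}(b) and continuous dependence on initial conditions, it is forward invariant under \eqref{eq:pendulum} for every constant $\bm a$ in the ball.

The energy $E=\frac12|\dot{\bm q}|^2+\bm e_3\cdot\bm q$ satisfies $\dot E=-\bm a\cdot\dot{\bm q}$.
Consider a point at which $E$ is maximal on $\mathcal R$.
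If $\dot{\bm q}\neq0$ there, the choice $\bm a=-A\dot{\bm q}/|\dot{\bm q}|$ gives $\dot E>0$.
If $\dot{\bm q}=0$, choose $\bm a\perp\bm q$ with $|\bm a|=A$ and $\bm a\cdot\bm e_3\geq0$.
Then $\dot E=0$ and $\ddot E=\bm a\cdot\bm e_3+A^2>0$.
Both cases contradict maximality, which proves (i).

\emph{Lower bounds off the axis.}
Theorem~\ref{th:spin} with $\varepsilon=\min\{\Omega/2,\varepsilon_0\}$ gives, for either sign of $\alpha$,
\begin{equation}\label{eq:lower}
A^*(\Omega)\geq\kappa\min\{\Omega^2,1\}.
\end{equation}
For $\alpha<0$, apply Theorem~\ref{th:cone} to the ball of radius $A<s$, with $\bm q_0=\bm e_3$ and $\bar G=2$.
Here, $\mu=k-A\sqrt{1+k^2}=(s-A)/c$, and hence $A^*(\Omega)\geq s-M/\Omega$.

For $\alpha>0$, regard $\bm G$ as a disturbance in \eqref{eq:thrust} and \eqref{eq:rates}.
For $\bm G=0$ and $u=0$, the point $(v_1,v_2,\sigma)=(0,c,s)$ is an equilibrium with $|\bm\omega|=1$ and $f=-c>0$.
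Its linearization
\[
\dot{\tilde v}_1=c\tilde\sigma-s\tilde v_2,\qquad\dot{\tilde v}_2=-s\tilde v_1,\qquad\dot{\tilde\sigma}=u
\]
is controllable, since $sc\neq0$.
Take a stabilizing linear feedback and start at the equilibrium.
The Lyapunov argument of Theorem~\ref{th:spin} shows that $f>0$ and $|\bm\omega|\leq2$ for all time if $|\bm G|\leq\kappa$.
Equations \eqref{eq:thrust} and \eqref{eq:rates} are unchanged if time is divided by $\Omega/2$, the rates are multiplied by $\Omega/2$, and $\bm G$, $f$, $u$ are multiplied by $\Omega^2/4$.
Thus, $A^*(\Omega)\geq\kappa\Omega^2/4-1$.
Together with \eqref{eq:lower}, this gives the lower bound in (iii).

\emph{Upper bounds below the CoG.}
Let the ball of radius $A$ be trackable at rate $\Omega$.
It suffices to consider $A<1$, since smaller balls are also trackable and we will find that $A\leq s<1$.
The directions of the vectors in $\mathcal G$ fill the spherical cap of radius $\delta=\arcsin A$ around $\bm e_3$.
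A point of $\mathcal Q$ is within the angle $\beta$ of every point of this cap.
Hence, $\Delta=\beta-\delta\geq0$, and every point of $\mathcal Q$ is within the angle $\Delta$ of $\bm e_3$.

Consider the run for $\bm a\equiv0$.
By \eqref{eq:Q}, $\liminf\bm q\cdot\bm e_3\geq\cos\Delta$, while $\bm q\cdot\bm e_3=c\gamma_3-s\gamma_1\leq c-s\gamma_1$.
Since $v_1$ is bounded, averaging \eqref{eq:identity} over a long time interval gives
\begin{equation}\label{eq:average}
\cos\Delta-c\leq s\,\Omega\limsup_{t\to\infty}|\dot{\bm q}| .
\end{equation}
By concavity of the cosine on $[0,\beta]$, the left-hand side is at least $(1-c)\delta/\beta$.
With $|\dot{\bm q}|\leq\Omega$, it follows for every $\Omega>0$ that
\begin{equation}\label{eq:quadratic}
A\leq\delta\leq\frac{\beta}{\tan(\beta/2)}\,\Omega^2\leq2\Omega^2 .
\end{equation}

Now let $\Omega\geq1$.
Since $s-A\geq c\Delta$, the bound $s-A\geq\kappa/\Omega$ is immediate if $A<s/2$ or $\Delta>\beta/2$, so assume that neither holds.
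For each horizontal unit vector $\bm j$, let $\bm w=\cos\delta\,\bm e_3+A\bm j$.
Then $\bm G=\cos\delta\,\bm w$ belongs to $\mathcal G$, and its $\lambda$ is at most $c^{-1/2}$.
As $t\to\infty$, we have $|\bm q-\bm e_3|\leq\Delta+o(1)$, and $|\dot{\bm q}|\leq1$ by \eqref{eq:apriori}.
Consequently,
\begin{gather*}
|\dot{\bm q}\cdot\bm e_3|=|\dot{\bm q}\cdot(\bm e_3-\bm q)|\leq\Delta+o(1),\\
\bm q\cdot\bm w-c\leq\cos\delta-c+|\bm q-\bm e_3|\leq2\Delta+o(1).
\end{gather*}
Apply \eqref{eq:capture} with $\bm j$ opposite to the horizontal part $\dot{\bm q}_h$ of $\dot{\bm q}$.
This gives $A|\dot{\bm q}_h|\leq(1+2c^{-1/2})\Delta+o(1)$, so that $\limsup|\dot{\bm q}|\leq M\Delta$.
By \eqref{eq:average}, $\cos(\beta/2)-c\leq M\Omega\Delta$.
Therefore, $s-A\geq c\Delta\geq\kappa/\Omega$, which completes (ii).

\emph{Upper bound above the CoG.}
Let the ball of radius $A$ be trackable at rate $\Omega$.
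Take $\bm a=A\bm b_1(0)$ and integrate \eqref{eq:identity} over $[0,1/\Omega]$, where $\bm b_1(t)\cdot\bm b_1(0)\geq\cos1>\frac12$.
This gives $A\leq6\Omega^2+2$, so only small $\Omega$ remains to be treated.

Let $\Omega\leq\frac12$, and assume first that $A\leq\Omega$.
On any run, integrate \eqref{eq:newton} over $[t,t+1]$, and let $F\geq0$ be the integral of $f$.
We obtain $|F\bm b_3(t)-\bm e_3|\leq(3+F)\Omega$.
Thus, $F\leq5$ and $\bm b_3=\bm e_3+O(\Omega)$, so $\gamma_1,\gamma_2=O(\Omega)$ and $\gamma_3=1+O(\Omega^2)$.
Set $\varpi=|c|^{-1/2}$ and $Z=\gamma_1+\mathrm iv_1/\varpi$.
Since $c<0$, \eqref{eq:tilt} and \eqref{eq:identity} give
\[
\dot Z=\mathrm i\varpi(Z+\bm a\cdot\bm b_1)+O(\Omega^2).
\]
At any time $t_0$ of any run, continue the signal with
\[
\bm a(t)=A\cos\big(\varpi(t-t_0)+\phi\big)\,\bm b_1(t_0).
\]
Over one period, $\bm b_1$ changes by $O(\Omega)$, and variation of constants yields
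\[
Z(t_0+2\pi/\varpi)=Z(t_0)+\mathrm i\pi Ae^{\mathrm i\phi}+O(\Omega^2).
\]
For a suitable $\phi$, $|Z|$ increases by at least $\pi A-M\Omega^2$.
The supremum of $|Z|$ over all runs and times is finite, so $\pi A\leq M\Omega^2$.
For small $\Omega$, this excludes $A=\Omega$, and hence also every larger radius.
This proves (iii).
\end{proof}

\begin{remark}
The upper bounds on $A^*$ in (ii) also hold if only smooth signals $\bm a$ have to be followed.
Indeed, their proof uses only the run $\bm a\equiv0$ and the validity of \eqref{eq:capture} along it.
To obtain the latter, replace the jump to a constant value by a smooth transition inside the ball, and let its duration tend to zero.
The change in $(\bm q,\dot{\bm q})$ then tends to zero, because $\ddot{\bm q}$ is bounded.
\end{remark}

\begin{remark}
Part (i) is consistent with the Lyapunov stability proved in \cite{doodeman}.
A point on the axis above the \textit{CoG} can be held, but the resulting pendulum cannot be damped, and a persistent reference can keep adding energy to it.
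Note also that the controller used for large $\Omega$ in (iii) makes the UAV tumble about $\bm b_1$.
It describes the limit of the model rather than a practical flight mode.
\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}
We evaluate the bounds in physical units for the masses used in \cite{doodeman}, a UAV of $22$\,kg with a payload of $6$\,kg.
Let the \textit{POI} be the center of mass of the payload, placed $0.36$\,m below and $0.15$\,m beside that of the UAV.
Then $\hat{\bm r}$ is $22/28$ times this offset, so $\ell\approx0.306$\,m, $\sin\beta=5/13$ and $\beta\approx22.6^\circ$.
Theorem~\ref{th:cone} gives the following necessary and sufficient conditions for trackability.
\begin{itemize}
\item For all accelerations of magnitude at most $A$, the condition is $A<g\sin\beta\approx3.77$\,m/s$^2$.
\item For all horizontal accelerations of magnitude at most $A$, it is $A<g\tan\beta\approx4.09$\,m/s$^2$.
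\item For accelerations between $0$ and $A$ in one fixed horizontal direction, the cone can be tilted, and the condition is $A<g\tan2\beta\approx9.89$\,m/s$^2$.
\end{itemize}
These values do not depend on the masses or the inertia.
In physical units, \eqref{eq:quadratic} reads $A\leq2\ell\Omega^2$.
Any controller that follows all accelerations up to $1$\,m/s$^2$ without preview must therefore allow angular rates above $1.27$\,rad/s.
If the same payload is moved onto the thrust axis, the agility drops to zero, whether it is mounted below or above the UAV.

\section{CONCLUSION}\label{sec:conclusion}
A point below the center of gravity of a multirotor UAV can be controlled exactly, with locally exponentially stable internal motion, provided that it is off the thrust axis and that the UAV may spin.
Its angular offset determines which accelerations it can follow without preview.
For tasks that leave the heading free, this changes the design rule.
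The horizontal offset decides whether the agility is positive, and the choice between above and below decides whether it saturates.
For tasks that require motionless hover, the instability below the center of gravity found in \cite{nguyen,doodeman} remains.
Open questions include the exact agility under given rotor limits, the benefit of a finite preview, and experimental validation.

\end{document}
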